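\documentclass[oneside,leqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\def\tto{\rightrightarrows}
\def\eps{\varepsilon}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A note on the cost of path-following under uniform strong subregularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies generalized equations $0\in f(t,x)+F(x)$, $t\in[0,1]$, under three
assumptions: strong metric subregularity holds at all points of the graphs with one constant
$\kappa$; the mapping $f(t,\cdot)$ moves with speed at most $\ell$ in the Lipschitz seminorm; and
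the inverse at $t=0$ is single-valued, continuous, and can be evaluated everywhere. For large
$\kappa\ell$, the worst-case number of evaluations needed to reduce the residual at $t=1$ by a
factor $\eps\le1/2$ lies between constant multiples of $e^{\pi\kappa\ell/2}\ln(1/\eps)$ and
$27^{\kappa\ell}\ln(1/\eps)$. The upper bound holds in all Banach spaces. The lower bound holds in
Hilbert spaces of sufficiently large dimension, for $C^\infty$ equations with no prescribed bound
on second derivatives, even for randomized methods that see derivatives of all orders. For affine
problems and deterministic methods that see only values, the exponent $\pi/2$ is exact.
\end{abstract}

\section{Introduction}

A path-following method solves a difficult inclusion by deforming an easy one, and its analysis
needs stability estimates that do not deteriorate on the way \cite{DKRV,CPR,RV}. T.~Roubal
\cite{Roubal} derived such estimates from strong metric subregularity around a point, a property
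due to H.~Gfrerer and J.~V.~Outrata \cite{GO}. By \cite[Theorem 3.4(iii)]{Roubal}, one
subregularity constant $\kappa$ serves a whole solution trajectory, provided that the
single-valued part of the inclusion depends continuously on the parameter in a local Lipschitz
seminorm. No differentiability is required, and the result is proposed there as a basis for
efficient algorithms. Its proof covers the trajectory by finitely many sets, on each of which a
perturbation theorem applies. If the single-valued part moves with speed $\ell$, the number of
these sets is of order $\kappa\ell$. One may therefore hope for a method whose cost is
proportional to $\kappa\ell$, or at least polynomial in it.

Our aim is to show that no such method exists, even if all neighborhoods in that theorem are
enlarged to the whole space. For the globally uniform problems of Definition~\ref{defAdmissible},
large $\kappa\ell$, and $\eps\le 1/2$, the dimension-free worst-case number $N$ of evaluations
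needed for the relative residual $\eps$ satisfies
\[
c_0\,e^{\pi\kappa\ell/2}\ln(1/\eps)\ \le\ N\ \le\ 21\cdot27^{\kappa\ell}\,\lceil\log_8(1/\eps)\rceil
\]
with an absolute constant $c_0>0$. Thus each set of the covering multiplies the cost. The lower
bound holds for $C^\infty$ equations that start from a multiple of the identity, and for randomized
methods that receive all derivatives at each query point. The dimension and the second derivatives
of these equations are allowed to be large; the hypotheses of \cite{Roubal} bound neither. For
affine problems and deterministic methods using only values, we determine $N$ up to a factor
polynomial in $\kappa\ell$, and the exponent is $\pi/2$.

We are not aware of an earlier lower bound for this class, but there are several close results. If
a uniformly nondegenerate Jacobian has a prescribed Lipschitz constant, the global cost of
Gauss--Newton methods is linear in that constant \cite{YG}. The exponential bounds for Brouwer
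fixed points \cite{HPV} assume no regularity along a path. For linear systems accessed without the
transpose, the condition number alone gives no dimension-free bound \cite{DEM}. U.~Jang and
E.~K.~Ryu \cite{JR} showed that higher derivatives do not help deterministic methods to find fixed
points of contractions. Our Theorem~\ref{thmTransfer} is a statement of this kind for randomized
methods and for equations modelled on a general path of linear operators. The constant $\pi/2$
comes from the conformal mapping of a strip. It has the same origin in L.~N.~Trefethen's study of
analytic continuation along a channel \cite{Trefethen}; see \cite{DTT} for the role of conformal
mappings in matrix iterations. The sources of individual techniques are named where we use them.

Section~2 introduces the class of problems and the model of computation. In Section~3 we prove the
two upper bounds, then a theorem that turns paths of linear operators into hard smooth equations,
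and finally the lower bound.

\section{Preliminaries}

In what follows, $X$ and $Y$ are real Banach spaces, $H$ is a real separable Hilbert space, and
$I$ is the identity. We write $\gph F$ for the graph of a mapping $F:X\tto Y$ and $\nabla g(x)$
for the Fr\'echet derivative of $g$ at $x$. We also use the strip and the function
\[
\Sigma:=\{w\in\mathbb C:|\im w|<1\}\quad\text{and}\quad\beta(w):=\tanh(\pi w/4).
\]
The function $\beta$ maps $\Sigma$ conformally onto the open unit disc. It extends to a
homeomorphism of $\overline\Sigma\cup\{\pm\infty\}$ onto the closed disc.

\begin{definition}
A mapping $G:X\tto Y$ is \emph{strongly metrically subregular at} $(x,y)\in\gph G$ with the
constant $\kappa$ if there is a neighborhood $U$ of $x$ such that
\[
\|u-x\|\le\kappa\dist(y,G(u))\quad\text{for each}\quad u\in U.
\]
It has this property \emph{around} $(x,y)$ if it has it, with one constant, at all points of
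$\gph G$ near $(x,y)$.
\end{definition}

Given a continuous $f:[0,1]\times X\longrightarrow Y$ and $F:X\tto Y$, we consider the problem
\[
0\in G_t(x):=f(t,x)+F(x),\qquad t\in[0,1].
\]
A right-hand side $p(t)$ can be absorbed into $f$.

\begin{definition}\label{defAdmissible}
Let $\kappa,\ell>0$. The problem is \emph{$(\kappa,\ell)$-admissible} if:
\begin{enumerate}
\item[(A1)] for each $t\in[0,1]$ the mapping $G_t$ is strongly metrically subregular with the
constant $\kappa$ at each point of its graph;
\item[(A2)] for each $s,t\in[0,1]$ and each $x,u\in X$ we have
\[
\|f(s,u)-f(t,u)-(f(s,x)-f(t,x))\|\le\ell\,|s-t|\,\|u-x\|;
\]
\item[(A3)] $G_0^{-1}$ is single-valued and continuous on the whole of $Y$.
\end{enumerate}
The problem is \emph{affine} if $G_0^{-1}$ and all $f(t,\cdot)$ are affine. It is an
\emph{equation in $H$} if $X=Y=H$, $f(0,\cdot)=0$, and $F=cI$ for some $c>0$.
\end{definition}

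The neighborhoods in (A1) may depend on the point and on $t$. The next statement, a nonlinear form
of the classical method of continuity \cite[Theorem 5.2]{GT}, removes this dependence.

\begin{proposition}\label{propContinuity}
For a $(\kappa,\ell)$-admissible problem, each $G_t^{-1}$ is single-valued and Lipschitz
continuous on $Y$ with the constant $\kappa$.
\end{proposition}

\begin{proof}
Suppose that $S:=G_t^{-1}$ is single-valued and continuous on $Y$ for some $t$. By (A1) and the
continuity of $S$, each $y\in Y$ has a neighborhood on which $\|S(v)-S(y)\|\le\kappa\|v-y\|$. Fix
any $y,v\in Y$. The set of $\tau\in[0,1]$ with
\[
\|S(y+\tau(v-y))-S(y)\|\le\kappa\tau\|v-y\|
\]
is closed and contains $0$. By the local estimate, its maximum cannot be less than $1$. Hence $S$
has the Lipschitz constant $\kappa$.

Now let $\kappa\ell|s-t|\le1/2$ and $g:=f(s,\cdot)-f(t,\cdot)$. Then $y\in G_s(x)$ if and only if
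$x=S(y-g(x))$. The right-hand side is a contraction in $x$ with the factor $1/2$. So $G_s^{-1}$ is
single-valued on $Y$ and has the Lipschitz constant $2\kappa$, which the first part improves to
$\kappa$. Starting from (A3), we reach each $t\in[0,1]$ in finitely many steps.
\end{proof}

\begin{remark}
An admissible problem thus has a unique trajectory $x(t):=G_t^{-1}(0)$. It is continuous, because
$\|x(s)-x(t)\|\le\kappa\|f(s,x(t))-f(t,x(t))\|$. Both hypotheses of \cite[Theorem 3.4]{Roubal}
hold along it, and so do the conclusions, with the constant $\kappa$ and with all neighborhoods
equal to the whole space. A lower bound for admissible problems therefore applies to the setting
of \cite{Roubal} as well. Our upper bounds do need the global assumptions (A1)--(A3).
\end{remark}

Put $x_0:=G_0^{-1}(0)$ and $y_0:=f(1,x_0)-f(0,x_0)$. Then $y_0\in G_1(x_0)$ is the residual of the
starting point in the final problem.

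\begin{definition}
A point $x\in X$ is an \emph{$\eps$-solution} if $\dist(0,G_1(x))\le\eps\|y_0\|$. We consider two
kinds of queries:
\begin{enumerate}
\item[(i)] a \emph{value query} returns $f(t,x)$ or $G_0^{-1}(y)$ at a chosen argument;
\item[(ii)] for $f$ of class $C^\infty$, a \emph{derivative query} at $x$ returns $f(t,x)$ and the
derivatives of $f$ of all orders at $(t,x)$, for all $t\in[0,1]$ at once.
\end{enumerate}
A \emph{deterministic method} chooses each query, and finally its output, as a measurable function
of the previous answers. A \emph{randomized method} may also use a random seed. A method
\emph{fails} if its output is not an $\eps$-solution.
\end{definition}

Only queries are counted. A method knows $\kappa$, $\ell$, and $\eps$. For an equation in $H$ it
also knows $c$, so the queries of $G_0^{-1}$ carry no information and can be disregarded.

\section{Cost of path-following}

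Throughout this section, $\Lambda:=\kappa\ell$. We begin by turning the proof of
Proposition~\ref{propContinuity} into a method. Nested contractions are a known device for
monotone equations \cite{Gaponenko}. Here each level works to a fixed relative accuracy, which
keeps the cost linear in $\ln(1/\eps)$.

\begin{theorem}\label{thmUpper}
Let $\kappa,\ell>0$ and $\eps\in(0,1)$. There is a deterministic method that finds an
$\eps$-solution of each $(\kappa,\ell)$-admissible problem with at most
$21\cdot27^{\Lambda}\lceil\log_8(1/\eps)\rceil$ value queries.
\end{theorem}

\begin{proof}
Let $M:=\lceil3\Lambda\rceil$ and $t_i:=i/M$. By a corrector of level $i$ we mean a procedure
that, given $(x,y)\in\gph G_{t_i}$ and a target $p\in Y$, returns $(x',y')\in\gph G_{t_i}$ with
$\|y'-p\|\le\|y-p\|/8$. At level $0$ we return $(G_0^{-1}(p),p)$, at the cost $N_0=1$.

Suppose that we have a corrector of level $i-1$ with the cost $N_{i-1}$, and let
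$g:=f(t_i,\cdot)-f(t_{i-1},\cdot)$. Fix any $(x,y)\in\gph G_{t_i}$ and $p\in Y$, and put
$r:=\|y-p\|$. Apply the corrector to the pair $(x,y-g(x))$ and the target $p-g(x)$. We get
$(u,v)\in\gph G_{t_{i-1}}$ with $\|v+g(x)-p\|\le r/8$. By Proposition~\ref{propContinuity},
\[
\|g(u)-g(x)\|\le\frac{\ell}{M}\|u-x\|\le\frac{\Lambda}{M}\|v-(y-g(x))\|
\le\frac13\cdot\frac{9r}{8}=\frac{3r}{8}.
\]
So the pair $(u,v+g(u))\in\gph G_{t_i}$ satisfies $\|v+g(u)-p\|\le r/2$. Three such steps form a
corrector of level $i$, with the cost $N_i=3(N_{i-1}+4)$. Hence
$N_M=7\cdot3^M-6\le21\cdot27^\Lambda-6$.

Compute $(x_0,y_0)$ by three queries, and then apply the corrector of level $M$ with $p=0$
repeatedly, $\lceil\log_8(1/\eps)\rceil$ times.
\end{proof}

For affine problems, the base $27$ can be lowered to $e^{\pi/2}\approx4.81$. For a single operator,
it is classical to sum a Neumann series after a conformal change of variable \cite{NV}. Our data
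are not analytic in $t$, so we give each increment of the path its own analytic weight.

\begin{theorem}\label{thmAffine}
There is an absolute constant $C$ with the following property. If $\Lambda\ge8$ and
$\eps\in(0,1/2]$, then a deterministic method finds an $\eps$-solution of each affine
$(\kappa,\ell)$-admissible problem with at most $C\Lambda^7e^{\pi\Lambda/2}\ln(1/\eps)$ value
queries.
\end{theorem}

\begin{proof}
\emph{Step 1: the weights.} The function $\Phi(w):=\frac2\pi\arctan(e^{\pi w/2})$ is holomorphic in
$\Sigma$ and satisfies $\Phi(-w)=1-\Phi(w)$. For real $w$ we have $0<\Phi(w)\le e^{\pi w/2}$.
Estimating the Taylor series of $\arctan$ term by term, we get for each $\tau\in(-1,1)$
\[
\int_{-\infty}^0|\Phi(\xi+\mathrm i\tau)|\,d\xi\le\frac4{\pi^2}\sum_{k\ge0}\frac1{(2k+1)^2}=\frac12 .
\]
By the symmetry of $\Phi$, it follows that
\begin{equation}\label{eqPhi}
\int_{\mathbb R}|\Phi(\xi+\mathrm i\tau)-\mathbf 1_{\xi>0}|\,d\xi\le1 .
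\end{equation}
Let $M:=\lceil\Lambda^2\rceil$, $h:=\Lambda/M\le1/\Lambda$, and $a:=1-4/\Lambda$. Define
\[
\chi_j(w):=\frac1h\int_{(j-1)h}^{jh}\Phi\Big(\frac{w-s}{a}\Big)\,ds
\quad\text{for}\quad w\in a\Sigma,\quad j=1,\dots,M.
\]
Fix any $w\in a\Sigma$ and let $k$ be the number of indices $j$ with $jh\le\re w$. For $j\ne k+1$
we have $\mathbf 1_{s<\re w}=\mathbf 1_{j\le k}$ for almost all $s\in[(j-1)h,jh]$. So \eqref{eqPhi}
yields
\[
h\sum_{j=1}^M|\chi_j(w)-\mathbf 1_{j\le k}|\le a+h.
\]
Put $w_0:=-\frac4\pi\ln\Lambda$ and $w_1:=\Lambda-w_0$. Then $\chi_j(w_0)$ and $1-\chi_j(w_1)$ lie
in $(0,\Lambda^{-2}]$. For $|z|<1$ let
\[
\varphi_j(z):=\frac{\chi_j(w_0+a\beta^{-1}(z))-\chi_j(w_0)}{\chi_j(w_1)-\chi_j(w_0)},
\quad\text{and let}\quad z_1:=\beta\Big(\frac{w_1-w_0}{a}\Big).
\]
These functions are holomorphic, have real Taylor coefficients $\varphi_{j,m}$, and satisfy
$\varphi_j(0)=0$ and $\varphi_j(z_1)=1$. For $\iota\in\{0,1\}$ and $w=w_0+a\beta^{-1}(z)$ we have
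\[
|\varphi_j(z)-\iota|\le\frac{|\chi_j(w)-\iota|+\Lambda^{-2}}{1-2\Lambda^{-2}}.
\]
Hence for each $z$ in the unit disc there is $k\in\{0,\dots,M\}$ such that
\begin{equation}\label{eqWeights}
h\sum_{j=1}^M|\varphi_j(z)-\mathbf 1_{j\le k}|\le\frac{1-2/\Lambda}{1-2/\Lambda^2}\le1-\frac1\Lambda .
\end{equation}
Moreover, $w_1-w_0\le2\Lambda$, $1/a\le1+8/\Lambda$, and $1-\tanh\xi\ge e^{-2\xi}$ for $\xi\ge0$.
Therefore
\begin{equation}\label{eqGap}
(1-z_1)^{-1}\le e^{8\pi}\Lambda^4e^{\pi\Lambda/2}.
\end{equation}

\emph{Step 2: the operators.} Let $S$ and $A_t$ be the linear parts of $G_0^{-1}$ and of
$f(t,\cdot)-f(0,\cdot)$, and let $W_t:=I+A_tS$. Then $\|S\|\le\kappa$, $\|A_t\|\le\ell$, and
\[
\gph G_t=\{(x_0+Sv,\ f(t,x_0)-f(0,x_0)+W_tv):v\in Y\}.
\]
By Proposition~\ref{propContinuity}, $W_t$ is onto and $\|Sv\|\le\kappa\|W_tv\|$ for each $v$.
Thus $\|v\|\le(1+\Lambda)\|W_tv\|$, and we get
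\[
\|W_t^{-1}\|\le1+\Lambda\quad\text{and}\quad\|SW_t^{-1}\|\le\kappa.
\]
Complexify both spaces with the norm
$\|u+\mathrm iv\|:=\max_\theta\|u\cos\theta-v\sin\theta\|$, which preserves operator norms. Let
$B_j:=A_{j/M}-A_{(j-1)/M}$, so that $\kappa\|B_j\|\le h$. With $k$ from \eqref{eqWeights}, we have
\[
W(z):=I+\sum_{j=1}^M\varphi_j(z)B_jS
=\Big(I+\sum_{j=1}^M(\varphi_j(z)-\mathbf 1_{j\le k})B_jSW_{k/M}^{-1}\Big)W_{k/M}.
\]
The last sum has norm at most $1-1/\Lambda$. So $W(z)$ is invertible and
$\|W(z)^{-1}\|\le\Lambda(1+\Lambda)$ for $|z|<1$. Also $W(0)=I$ and $W(z_1)=W_1$.

\emph{Step 3: the method.} Expand $v(z):=-W(z)^{-1}y_0=\sum_{n\ge0}v_nz^n$. The Cauchy estimates
give $\|v_n\|\le\Lambda(1+\Lambda)\|y_0\|$. Comparing coefficients, we find
\[
v_0=-y_0\quad\text{and}\quad v_n=-\sum_{j=1}^M\sum_{m=1}^n\varphi_{j,m}B_jSv_{n-m}\in Y.
\]
The point $x_0$ and the values $f(j/M,x_0)$, $j=0,\dots,M$, cost $M+2$ queries. Once $v_n$ is
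known, another $M+2$ queries give $G_0^{-1}(v_n)=x_0+Sv_n$ and all $B_jSv_n$. The method outputs
$G_0^{-1}(\bar v)$, where $\bar v:=\sum_{m<n}v_mz_1^m$. This takes at most $(n+1)(M+2)$ queries,
and the residual is at most
\[
\|y_0+W_1\bar v\|=\|W_1(\bar v-v(z_1))\|\le\Lambda(1+\Lambda)^2\,\frac{e^{-n(1-z_1)}}{1-z_1}\,\|y_0\|.
\]
By \eqref{eqGap}, it suffices to take $n$ of order
$\Lambda^4e^{\pi\Lambda/2}(\Lambda+\ln(1/\eps))$.
\end{proof}

We now turn to lower bounds. One derivative query reveals an affine equation completely, so hard
problems for such queries have to be nonlinear. The next theorem builds them from a path of linear
operators. We place a copy of this path in a large space and let the copy depend on $x$, so that
its unexplored part turns away whenever a method moves into it.

Part (i) is the resisting oracle argument of \cite{Nemirovsky}. In part (ii), the hiding of random
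directions behind thresholds follows \cite{CDHS}. Rotations that are slow on a logarithmic scale go
back to \cite{John}; see \cite{IP} for a related construction in $\ell_2$.

\begin{theorem}\label{thmTransfer}
Consider a Euclidean space $E$, subspaces $\{0\}=K_0\subset K_1\subset\dots\subset K_N\subset E$,
a unit vector $b\in K_1$, and a constant $\lambda>0$. Let $L_t$, $t\in[0,1]$, be a $C^\infty$ path
of linear operators on $E$ such that $L_0=I$ and
\[
\|L_tv\|\ge\|v\|,\qquad\|L_s-L_t\|\le\lambda|s-t|,\qquad L_tK_{k-1}\subset K_k
\]
for each $s,t\in[0,1]$, $v\in E$, and $k=1,\dots,N$. Let $\kappa\ell>\lambda$ and
\[
0<\eps<\rho:=\min\{\|L_1v-b\|:v\in K_N\}.
\]
Then there is $n$ such that, whenever $\dim H\ge n$, we have:
\begin{enumerate}
\item[\rm(i)] each deterministic method with $N$ value queries fails on some affine
$(\kappa,\ell)$-admissible equation in $H$;
\item[\rm(ii)] each randomized method with $N$ derivative queries fails with probability greater
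than $1/2$ on some $(\kappa,\ell)$-admissible equation in $H$ with $f$ of class $C^\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $K_{N+1}:=E$. Let $P_k$ and $Q_k$ be the orthogonal projections onto $K_k\cap K_{k-1}^\perp$
and $K_k^\perp$, respectively. Let $c:=\sqrt{\ell/(\kappa\lambda)}$, so that $c\kappa>1$ and
$c\lambda<\ell$. In both parts we take $F:=cI$ and
\begin{equation}\label{eqInstance}
f(t,x):=c\,\big(J(L_t-I)J^*x-tJb\big),
\end{equation}
where $J:E\longrightarrow H$ is a linear isometry, which in (ii) depends on $x$. Then (A3) holds,
$x_0=0$, and $\|y_0\|=c$. Splitting $H$ into the range of $J$ and its orthogonal complement, we get
\begin{equation}\label{eqBelow}
\|u+J(L_t-I)J^*u\|\ge\|u\|\quad\text{for each}\quad u\in H.
\end{equation}
Applying $J^*$ to $G_1(x)$, we also get
\begin{equation}\label{eqResidual}
\|G_1(x)\|\ge c\,\|L_1J^*x-b\|.
\end{equation}
Denote the query points by $x_1,\dots,x_N$ and the output by $x_{N+1}$.

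To prove (i), let $\dim H\ge\dim E+N+1$. Each constant $J$ gives an affine admissible equation. As
soon as the method produces $x_k$, define $J$ on $P_kE$ as an isometry into the orthogonal
complement of $JK_{k-1}$ and of $x_1,\dots,x_k$. Whatever the later choices are, $J^*x_k$ lies in
$K_{k-1}$. So, for $k\le N$, the value $f(t,x_k)$ depends only on the restriction of $J$ to $K_k$,
and the query can be answered. In the end $J^*x_{N+1}\in K_N$, and \eqref{eqResidual} gives
$\|G_1(x_{N+1})\|\ge c\rho>\eps\|y_0\|$.

The proof of (ii) has four steps.

\emph{Step 1: the moving isometry.} Choose $\delta>0$ and $\gamma>0$ such that
\[
c\kappa(1-\delta\lambda)>1,\qquad c\lambda(1+\delta)\le\ell,\qquad\rho-5(1+\lambda)\gamma>\eps.
\]
Let $\eta:=\delta/32$, $a_k:=\gamma^2e^{-(N+1-k)/\eta}$ for $k=1,\dots,N+1$, and
$\sigma:=a_1/(2N+2)$. Fix an integer $d>N+2(N+1)^2/\sigma$. Let $\dim H\ge d\dim E$, and regard
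$E^d$ as a subspace of $H$. An orthonormal family $u_1,\dots,u_{N+1}$ in $\mathbb R^d$ defines
isometries
\[
U_j:E\longrightarrow H,\qquad U_jv:=(u_j^1v,\dots,u_j^dv),
\]
with mutually orthogonal ranges.

Take $C^\infty$ functions $\psi$ and $\vartheta$ on $\mathbb R$ such that
\begin{gather*}
\psi=0\text{ on }(-\infty,\sigma],\qquad0\le\psi'\le1,\qquad\psi'=1\text{ on }[2\sigma,\infty),\\
\vartheta=0\text{ on }(-\infty,0],\qquad0\le\vartheta'\le2,\qquad\vartheta=\pi/2\text{ on }[1,\infty).
\end{gather*}
For $x\in H$, $j=1,\dots,N+1$, and $k=1,\dots,N$ define
\begin{gather*}
\omega:=\sqrt{1+\|x\|^2},\qquad s_j:=\frac{\|U_j^*x\|^2}{\omega^2},\qquad
r_k:=\Big(\sum_{j\ge k}\|U_j^*x\|^2\Big)^{1/2},\\
m_k:=\sum_{j\ge k}\psi(s_j),\qquad\theta_k:=\vartheta\big(\eta\ln(m_k/a_k)\big),
\end{gather*}
with $\theta_k:=0$ if $m_k=0$. Each $\theta_k$ is a $C^\infty$ function of $x$. It equals $0$ if
$m_k\le a_k$, and it equals $\pi/2$ if $m_k\ge a_{k+1}$. Since $s\le\psi(s)+2\sigma$, we have
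\begin{equation}\label{eqTail}
r_k^2\le(m_k+a_1)\,\omega^2 .
\end{equation}
Finally, put
\[
V_1:=U_1,\qquad V_{k+1}:=\cos\theta_k\,V_k+\sin\theta_k\,U_{k+1},\qquad
J=J(x):=\sum_{j=1}^{N+1}V_jP_j .
\]
Each $V_j$ has the form $v\longmapsto(\xi^1v,\dots,\xi^dv)$ with a unit vector $\xi$ in the span of
$u_1,\dots,u_j$. As the spaces $P_jE$ are mutually orthogonal, $J(x)$ is an isometry. Moreover,
$J(x)b=U_1b$ does not depend on $x$, and the mapping \eqref{eqInstance} is of class $C^\infty$.

If $\theta_k>0$ and $j<k$, then $m_j\ge m_k>a_k\ge a_{j+1}$, so $\theta_j=\pi/2$. Hence at each $x$
there are two possibilities. Either all angles equal $\pi/2$ and $J=\sum_jU_jP_j$. Or there is a
first index $k$ with $\theta_k<\pi/2$, all later angles vanish, and
\begin{equation}\label{eqJ}
J=\sum_{j\le k}U_jP_j+(\cos\theta_k\,U_k+\sin\theta_k\,U_{k+1})\,Q_k .
\end{equation}
In the second case, $JQ_{k-1}$ has norm at most $1$ and takes values in $U_kE+U_{k+1}E$, so
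\begin{equation}\label{eqQ}
\|Q_{k-1}J^*x\|\le r_k .
\end{equation}

\emph{Step 2: admissibility.} Fix any linear operator $A$ on $E$ with $AK_{k-1}\subset K_k$ for
$k=1,\dots,N$, and let $g_A(x):=J(x)AJ(x)^*x$. We claim that
\begin{equation}\label{eqClaim}
\|\nabla g_A(x)-J(x)AJ(x)^*\|\le\delta\|A\|\quad\text{for each}\quad x\in H.
\end{equation}
The difference on the left comes from differentiating the angles. An angle equal to $0$ or $\pi/2$
is at an extremum, so its gradient vanishes. We may therefore assume that \eqref{eqJ} holds with
$0<\theta_k<\pi/2$, and only $\theta_k$ contributes. Let
$V':=-\sin\theta_k\,U_k+\cos\theta_k\,U_{k+1}$. Then
\[
\frac{\partial}{\partial\theta_k}(JAJ^*x)=V'Q_kAJ^*x+JAQ_k(V')^*x .
\]
We have $Q_kA=Q_kAQ_{k-1}$ and $\|(V')^*x\|\le r_k$. By \eqref{eqQ}, this vector has norm at most
$2\|A\|r_k$. Next, $\nabla s_j=2(U_jU_j^*x-s_jx)/\omega^2$, and the vectors $U_jU_j^*x$ are
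mutually orthogonal. Thus
\[
\|\nabla m_k\|\le\frac{2r_k}{\omega^2}+\frac{2r_k^2\|x\|}{\omega^4}\le\frac{4r_k}{\omega^2}.
\]
Since $m_k>a_k\ge a_1$, inequality \eqref{eqTail} gives
\[
r_k\|\nabla\theta_k\|\le\frac{8\eta\,r_k^2}{\omega^2m_k}\le16\eta .
\]
So the left-hand side of \eqref{eqClaim} is at most $32\eta\|A\|$, and the claim is proved.

With $A:=L_s-L_t$, the claim shows that $f(s,\cdot)-f(t,\cdot)$ has the Lipschitz constant
$c(1+\delta)\lambda|s-t|\le\ell|s-t|$, which is (A2). With $A:=L_t-I$, the claim and
\eqref{eqBelow} give $\|\nabla G_t(x)u\|\ge c(1-\delta\lambda)\|u\|$ for each $x,u\in H$. As
$c(1-\delta\lambda)>1/\kappa$, (A1) follows from the definition of the Fr\'echet derivative.

\emph{Step 3: a point $x$ with $s_{N+1}<\sigma$ is not an $\eps$-solution.} Fix any such $x$. If
$\|x\|\ge2$, then \eqref{eqBelow} gives $\|G_1(x)\|\ge c(\|x\|-1)\ge c>\eps c$, because $\rho\le1$.
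So let $\|x\|<2$, whence $\omega<\sqrt5$. If all angles equal $\pi/2$, then
\[
\|Q_NJ^*x\|\le\|U_{N+1}^*x\|\le\sqrt\sigma\,\omega\le\gamma\omega.
\]
Otherwise, the first index $k$ with $\theta_k<\pi/2$ satisfies $m_k<a_{k+1}\le\gamma^2$. Then
\eqref{eqQ} and \eqref{eqTail} give
\[
\|Q_NJ^*x\|\le\|Q_{k-1}J^*x\|\le r_k\le\sqrt2\,\gamma\omega.
\]
In both cases $\dist(J^*x,K_N)\le5\gamma$. Since $\|L_1\|\le1+\lambda$, inequality
\eqref{eqResidual} yields
\[
\|G_1(x)\|\ge c\,(\rho-5(1+\lambda)\gamma)>\eps\|y_0\|.
\]

\emph{Step 4: each query reveals one direction.} Let $u_1,\dots,u_{N+1}$ be the first columns of a
Haar distributed orthogonal matrix, independent of the seed. For $i=1,\dots,N$ define $f_i$ in the
same way as $f$, but with each $m_k$ replaced by $\sum_{k\le j<i}\psi(s_j)$. The angles with
$k\ge i$ then vanish identically, so $f_i$ depends only on $u_1,\dots,u_i$. If $s_j(x)<\sigma$ for
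all $j\ge i$, then $f_i=f$ on $[0,1]\times U$ for some neighborhood $U$ of $x$.

Run the method, but answer its $i$-th query using $f_i$. Denote the resulting points by
$\tilde x_1,\dots,\tilde x_{N+1}$. The point $\tilde x_i$ is determined by the seed and by
$u_1,\dots,u_{i-1}$. Given these, each $u_j$ with $j\ge i$ is uniform on the unit sphere of a
subspace of dimension at least $d-N$. Its covariance matrix is therefore at most $I/(d-N)$. Now
$\|U_j^*\tilde x_i\|^2$ is a positive semidefinite quadratic form in $u_j$ with trace at most
$\|\tilde x_i\|^2$. Hence the expectation of $s_j(\tilde x_i)$ is at most $1/(d-N)$. By Markov's
inequality, the event
\[
s_j(\tilde x_i)<\sigma\quad\text{for each}\quad1\le i\le j\le N+1
\]
has probability at least $1-(N+1)^2/(\sigma(d-N))>1/2$.

On this event all the answers agree with those given by $f$, so $x_i=\tilde x_i$ for each $i$, by
induction. By Step~3, the method fails on $f$. By Fubini's theorem, there is one family
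$u_1,\dots,u_{N+1}$ for which it fails with probability greater than $1/2$.
\end{proof}

It remains to find a short path $L_t$ for which $\rho$ decays slowly with $N$. We use polynomials
that stay away from zero on the unit circle while one of their roots comes exponentially close to
it. In the strip, the model is the function $w-\tau$, whose root moves with unit speed. This
function is unbounded, so we flatten it at a distance that grows with $\tau$. That adds only a
constant to the length of the path.

\begin{proposition}\label{propPolynomials}
There is an absolute constant $C_0>0$ with the following property. For each $T>0$ there are an
integer $D\ge1$ and a $C^\infty$ path $\Gamma_t$, $t\in[0,1]$, of complex polynomials of degree at
most $D$ such that $\Gamma_0(z)=z$, $\Gamma_1(\beta(T))=0$, and
\[
|\Gamma_t(z)|\ge1\quad\text{and}\quad|\Gamma_s(z)-\Gamma_t(z)|\le(T+C_0)|s-t|
\]
whenever $|z|=1$ and $s,t\in[0,1]$.
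\end{proposition}

\begin{proof}
Let $\mathcal A$ be the space of functions that are continuous on $\overline\Sigma\cup\{\pm\infty\}$
and holomorphic in $\Sigma$, with the supremum norm. It is a copy of the disc algebra, so
polynomials in $\beta$ are dense in it. For $\tau\in[0,T]$ put
\[
R:=2+\tau,\qquad\zeta:=w-\tau,\qquad\Psi_\tau(w):=\frac{\sqrt{R^2+1}\;\zeta}{\sqrt{R^2+\zeta^2}} .
\]
With $Z:=\sqrt{R^2+|\zeta|^2}$, we have $\re(R^2+\zeta^2)\ge Z^2-2>0$ on $\overline\Sigma$. So the
principal square root can be used, and $\Psi_\tau\in\mathcal A$. On $\partial\Sigma$ we have
$|\zeta|\ge1$, hence $|R^2+\zeta^2|\le(R^2+1)|\zeta|^2$ and $|\Psi_\tau|\ge1$. Also $\Psi_T(T)=0$.
Differentiation gives
\[
\frac{\partial\Psi_\tau}{\partial\tau}
=\frac{R}{\sqrt{R^2+1}}\cdot\frac{\zeta^3-R^3-\zeta-R}{(R^2+\zeta^2)^{3/2}},
\]
and therefore, on $\overline\Sigma$,
\[
\Big|\frac{\partial\Psi_\tau}{\partial\tau}\Big|\le\frac{Z^3+2Z}{(Z^2-2)^{3/2}}\le1+\frac{14}{R^2}.
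\]
In the last step we used, with $\xi=2/Z^2$, the inequality $(1+\xi)(1-\xi)^{-3/2}\le1+7\xi$, which
holds on $[0,1/2]$ by convexity. Integrating in $\tau$, we see that the path $\Psi_\tau$ has length
at most $T+7$.

The quotient $\Psi_0/\beta$ has a removable singularity at $0$, has no zeros in $\overline\Sigma$,
and equals $\sqrt5$ at $\pm\infty$. So it can be written as $e^\varphi$ with $\varphi\in\mathcal A$,
and $\re\varphi\ge0$ on $\partial\Sigma$. The path $\beta e^{s\varphi}$, $s\in[0,1]$, joins $\beta$
to $\Psi_0$, and its length is finite and independent of $T$. Together, the two paths join $\beta$
to $\Psi_T$ through functions of modulus at least $1$ on $\partial\Sigma$. Their total length is at
most $T+C_1$, where $C_1$ is an absolute constant.

We now pass to polynomials. Let $\delta:=1/(T+C_1+1)$ and multiply the path by $1+\delta$. Inscribe
in the new path a polygonal line with the same endpoints, so fine that it stays within $\delta/2$
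of the path. Replace each vertex except the first by a polynomial in $\beta$, the last one
vanishing at $T$. Choose these polynomials so close to the vertices that the polygonal line moves
by at most $\delta/2$ and its length grows by at most $1$. Then prepend the segment from $\beta$ to
$(1+\delta)\beta$.

The result is a polygonal line of length at most $T+C_1+2$. It consists of polynomials in
$z=\beta(w)$ of bounded degree, with modulus at least $1$ on the unit circle. By resting briefly at
each vertex, we can traverse it over $[0,1]$ in a $C^\infty$ way with speed at most $T+C_1+3$. Put
$C_0:=C_1+3$.
\end{proof}

Combining the last two statements, we obtain our main result.

\begin{theorem}\label{thmLower}
There are absolute constants $c_0>0$ and $\Lambda_0>0$ with the following property. Let
$\kappa\ell\ge\Lambda_0$, let $\eps\in(0,1)$, and let $N$ be a positive integer with
\[
N<c_0\,e^{\pi\kappa\ell/2}\ln(1/\eps).
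\]
Then there is $n$ such that, whenever $n\le\dim H\le\infty$, we have:
\begin{enumerate}
\item[\rm(i)] each deterministic method with $N$ value queries fails on some affine
$(\kappa,\ell)$-admissible equation in $H$;
\item[\rm(ii)] each randomized method with $N$ derivative queries fails with probability greater
than $1/2$ on some $(\kappa,\ell)$-admissible equation in $H$ with $f$ of class $C^\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\Lambda_0:=C_0+2$ and $c_0:=\frac14e^{-\pi(C_0+1)/2}$. Let $T:=\Lambda-C_0-1\ge1$,
$\lambda:=\Lambda-1$, and $z_1:=\beta(T)$. Then
\[
\ln(1/z_1)\le\frac1{z_1}-1=\frac2{e^{\pi T/2}-1}\le4e^{-\pi T/2}.
\]
Since $N<\frac14e^{\pi T/2}\ln(1/\eps)$, we get $z_1^N>\eps$.

Take $D$ and $\Gamma_t$ from Proposition~\ref{propPolynomials}. By the Poisson formula, the vector
$(z_1,z_1^2,\dots,z_1^{ND})$ lies in the convex hull of the compact set
$\{(z,z^2,\dots,z^{ND}):|z|=1\}$. Hence there is a finitely supported probability measure $\nu$ on
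the unit circle such that
\[
q(z_1)=\int q\,d\nu\quad\text{for each complex polynomial $q$ with $\deg q\le ND$}.
\]
Let $E$ be the complex space $L^2(\nu)$, regarded as a real Euclidean space. Let $b$ be the
constant function $1$, and let $L_t$ be the multiplication by $\Gamma_t(z)/z$. Put $K_0:=\{0\}$ and
\[
K_k:=\{z^{1-k}q(z):q\text{ is a complex polynomial with }\deg q\le(k-1)D\},\qquad k=1,\dots,N.
\]
These subspaces increase, $b\in K_1$, and $L_tK_{k-1}\subset K_k$. By
Proposition~\ref{propPolynomials}, we have $L_0=I$, $\|L_tv\|\ge\|v\|$, and
$\|L_s-L_t\|\le\lambda|s-t|$.

Fix any $v=z^{1-N}q\in K_N$. The polynomial $\Gamma_1q-z^N$ has degree at most $ND$ and takes the
value $-z_1^N$ at $z_1$. As $|z|=1$ on the support of $\nu$, we obtain
\[
\|L_1v-b\|=\|\Gamma_1q-z^N\|_{L^2(\nu)}\ge\Big|\int(\Gamma_1q-z^N)\,d\nu\Big|=z_1^N .
\]
Thus $\rho\ge z_1^N>\eps$, and Theorem~\ref{thmTransfer} applies.
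\end{proof}

\begin{remark}
In these equations $c\kappa=\sqrt{\Lambda/(\Lambda-1)}\le2$. Each $G_t$ is a diffeomorphism of $H$
with the Lipschitz constant $c+\ell$, and its inverse has the Lipschitz constant $\kappa$. So all
Jacobians have condition number at most $\Lambda+2$, while the cost is exponential in $\Lambda$.
Moreover, a point $x$ that is not an $\eps$-solution satisfies
\[
\|x-x(1)\|>\frac{\eps\|y_0\|}{c+\ell}\ge\frac{\eps}{\Lambda+2}\,\|x(0)-x(1)\|.
\]
Hence Theorem~\ref{thmLower} also bounds the cost of approximating the endpoint of the trajectory
in norm.
\end{remark}

\section{Conclusion}

We have measured what a uniform subregularity constant can guarantee for path-following. For
$(\kappa,\ell)$-admissible problems, it gives a cost that depends neither on the dimension nor on
any modulus of smoothness. In the worst case this cost is exponential in $\kappa\ell$, and neither
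derivatives nor randomization remove the exponential. A polynomial guarantee must therefore rest on
further information, such as monotonicity or a quantitative smoothness assumption. Larger
neighborhoods in the uniformity theorems of \cite{Roubal} cannot supply it.

For affine problems and deterministic methods with value queries, Theorems~\ref{thmAffine} and
\ref{thmLower} show that the base of the exponential is exactly $e^{\pi/2}$. For nonlinear problems
we have only placed it between $e^{\pi/2}$ and $27$. Its value remains open, as does the cost when
the dimension is polynomial in $\kappa\ell$.

\end{document}
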